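\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\DP}{\mathrm{D}_\Phi}

\title{Sharp Error Estimates for Learning McKean-Vlasov Forward-Backward
Stochastic Differential Equations under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep MV-FBSDE algorithm of Han, Hu and Long solves McKean-Vlasov
forward-backward stochastic differential equations (MV-FBSDEs) by learning the
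mean-field interaction along one iterate and using it along the next. Their main
theorem bounds the error by a power $\epsilon<1$ of the training losses and the
discretization errors. It covers decoupled systems with a bounded drift in the
range of a law-independent diffusion, and it requires uniformly Lipschitz networks.

We prove the estimate with $\epsilon=1$, together with a converse, in two settings.
For decoupled systems we remove the range condition and allow the diffusion to be
degenerate and to depend on the law. For systems with bounded data that are coupled
through a drift in the range of the diffusion, we remove all regularity conditions
on the networks and prove the estimate whenever the exact iteration is exponentially
stable. With a relaxed update, this includes Lasry-Lions monotone mean-field games
on any horizon. Both results allow common noise and dependence on the law of $Z$.
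The constants depend on the dimension only through the bounds on the data.
\end{abstract}

\noindent\textbf{Keywords:} McKean-Vlasov FBSDE, fictitious play, Deep BSDE,
distribution shift, relative entropy, convergence analysis.

\section{Introduction}

Equilibria of mean-field games \cite{LL} and optimal controls of mean-field dynamics
are described by McKean-Vlasov forward-backward stochastic differential equations
(MV-FBSDEs); see \cite{CD}. This paper studies the accuracy of deep learning for the
system
\begin{equation}\label{mv}
\begin{dcases}
\mathrm dX_t=b(t,\Theta_t,F_t)\ud t+\sigma(t,X_t,F_t)\ud W_t, & X_0=\xi,\\
\mathrm dY_t=-h(t,\Theta_t,F_t)\ud t+Z_t\ud W_t, & Y_T=g(X_T,F_T),\\
F_t=m(t,X_t,\mc L^0(\Theta_t)), & \Theta=(X,Y,Z).
\end{dcases}
\end{equation}
Here $\mc L^0$ is the law conditional on a common noise, which may be absent. The
function $m$ carries the interaction. At $t=T$ it describes the interaction in the
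terminal condition: there it depends only on the first marginal of the measure, and
it need not be continuous in $t$.

Han, Hu and Long \cite{HHL} alternate between two tasks: regressing $m$ on simulated
states, and solving the resulting standard FBSDE by the Deep BSDE method \cite{HJE}.
Their main result \cite[Theorem~3.9]{HHL} bounds the mean square error after $k$
stages by $C(\epsilon)\mc S_k^{\,\epsilon}$ for each $\epsilon\in(0,1)$, where
\begin{equation}\label{Sk}
\mc S_k=\rho^k+\|\pi\|+\frac1N+\sum_{j=0}^{k}\rho^{k-j}\mc B_j
+\sum_{j=0}^{k-1}\rho^{k-j}\mc R_j .
\end{equation}
In this formula $\rho\in(0,1)$, $\|\pi\|$ is the time step, $N$ is the number of
particles, and $\mc B_j$, $\mc R_j$ are the Deep BSDE and regression losses. The
exponent is caused by a distribution shift: a network is trained on the states of
one stage and evaluated on those of the next. Their proof treats the shift with
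Girsanov's theorem, and needs $b=\sigma\phi$ with $\sigma=\sigma(t,x)$ and $\phi$
bounded. It also assumes that the forward equation is decoupled, that the law of $Z$
does not appear, and that the learned interactions are uniformly Lipschitz.

The closest later work is by Hu, Jin, Lauri\`ere and Zhang \cite{HJLZ}, who add
common noise. Their analysis again concerns decoupled systems, law-independent
diffusions and Lipschitz networks. An idealized Picard scheme is analyzed on short
subintervals in \cite{ASJ}. For fully coupled systems with a monotone generator,
Reisinger, Stockinger and Zhang \cite{RSZ} prove two-sided a posteriori estimates;
see \cite{FG} for jumps and \cite{HL,BF} for equations without interaction. The
residual in \cite{RSZ} is evaluated at the candidate's own law. It certifies a given
output, but does not show that successive regressions lead to a good one. For
fictitious play in games, the propagation of learning errors is studied in
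\cite{EPLGP,MSWSL}, and geometric rates for exact iterations are obtained in
\cite{LP,YCLZ}.

We prove the following results.
\begin{enumerate}
\item For decoupled systems and Lipschitz networks, the error is at most $C\mc S_k$
(Theorem~\ref{thm:dec}). This is the estimate of \cite{HHL} with $\epsilon=1$ and
with no relation between $b$ and $\sigma$. The diffusion may be degenerate and
law-dependent, and common noise and the law of $Z$ are allowed.
\item Our main result, Theorem~\ref{thm:main}, treats systems with bounded data in
which $(Y,Z)$ and their law enter the drift through the range of $\sigma$. If the
exact iteration is exponentially stable, then the error is at most $C\mc S_k$ for
\emph{arbitrary measurable networks}, provided that the output of the regression is
clipped. Section~\ref{sec:ex} verifies stability for weak interactions, for
decoupled systems, and for monotone games on any horizon.
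\item In both theorems the losses are in turn bounded by the errors, up to
$\|\pi\|+1/N$, so the linear dependence on the losses is sharp. An example shows that
the Lipschitz constraint and the range condition cannot both be dropped.
\end{enumerate}
The second result rests on one observation. By the entropy inequality, the cost of
the shift is at most a large multiple of the training loss plus an \emph{arbitrarily
small} multiple of the current error, and any exponentially stable iteration absorbs
the second term. Similar uses of this inequality occur in the relative entropy method
\cite{Yau} and, with the Hellinger distance, in interactive learning \cite{FKQR}.

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:theory} proves the
two theorems. Section~\ref{sec:ex} contains applications and counterexamples, and
Section~\ref{sec:end} lists what remains open.

\medskip\noindent\textbf{Notations.}
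The process $\Theta$ takes values in $\RR^\theta=\RR^d\times\RR^p\times\RR^{p\times q}$,
and $m$ in $\RR^l$. We set $Z_T=0$. The symbol $|\cdot|$ denotes the Euclidean or
Frobenius norm. The $q$-dimensional Brownian motion $W=(W^1,W^0)$ is independent of
$\xi$, and its last $q_0\ge0$ coordinates $W^0$ are the common noise. We write
\[
I(f)=\int_0^Tf_t\ud t+f_T,\qquad \|F\|^2=\EE\,I(|F|^2).
\]
We fix constants $L,M\geq1$. A function is \emph{regular} if it is
$\frac12$-H\"older in $t$ and Lipschitz in its other arguments, with constant $L$,
and is bounded by $L$ when those arguments vanish. Constants $C$ may change from line
to line. They depend only on $L,M,T$ and on the further parameters named in the
statement being proved. Any other dependence is shown by a subscript.

\section{Deep Learning Algorithm with Relaxation}\label{sec:alg}

Take a partition $0=t_0<\dots<t_{N_T}=T$ with mesh $\|\pi\|$. Put $\pi(t)=t_i$ on
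$[t_i,t_{i+1})$ and $\pi(T)=T$. Stage $k$ consists of Borel functions
$\hat m^k_{t_i}$, $v^k_{t_i}$ and $u^k$ of $x$, called networks. The first two may also
depend on $(W^0_s)_{s\le t_i}$, for instance through signatures as in \cite{HJLZ}; we
suppress this argument. Starting from $X^k_0=\xi$ and $Y^k_0=u^k(\xi)$, define
\begin{equation}\label{scheme}
\begin{dcases}
F^k_{t_i}=\hat m^k_{t_i}(X^k_{t_i}),\qquad Z^k_{t_i}=v^k_{t_i}(X^k_{t_i}),\\
X^k_{t_{i+1}}=X^k_{t_i}+b(t_i,\Theta^k_{t_i},F^k_{t_i})\Delta t_i
 +\sigma(t_i,X^k_{t_i},F^k_{t_i})\Delta W_{t_i},\\
Y^k_{t_{i+1}}=Y^k_{t_i}-h(t_i,\Theta^k_{t_i},F^k_{t_i})\Delta t_i+Z^k_{t_i}\Delta W_{t_i},
\end{dcases}
\end{equation}
with $v^k_T=0$. We assume that these variables are square integrable. Objects defined
on the grid are extended to be constant on each $[t_i,t_{i+1})$. The one exception is
\[
\tilde Y^k_t=Y^k_0-\int_0^th(\pi(s),\Theta^k_s,F^k_s)\ud s+\int_0^tZ^k_s\ud W_s,
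\]
which agrees with $Y^k$ on the grid. Given $\lambda\in(0,1]$, stage $k+1$ is produced
as follows.

\paragraph{Step 1. Sample the distribution.}
Run \eqref{scheme} with $N$ fresh independent copies of $(\xi,W^1)$ and the same
$W^0$. Let $\nu^k_t$ be the empirical measure of the resulting copies of $\Theta^k_t$.

\paragraph{Step 2. Learn the interaction.}
Train $\hat m^{k+1}$ to reduce the loss
\[
\mc R_k=\|R^k\|^2,\qquad
R^k_t=\hat m^{k+1}_t(X^k_t)-(1-\lambda)\hat m^k_t(X^k_t)-\lambda\,m(\pi(t),X^k_t,\nu^k_t).
\]

\paragraph{Step 3. Solve the standard FBSDE.}
Train $u^{k+1}$ and $v^{k+1}$ to reduce $\mc B_{k+1}$, where
\[
\mc B_k=\EE|Y^k_T-g(X^k_T,F^k_T)|^2 .
\]
For $\lambda=1$ and $q_0=0$ this is the algorithm of \cite{HHL}.

\begin{rem}
We assume nothing about the optimizer. The particle inputs and any other randomness
used in training are independent of the test variables $(\xi,W)$, and the inputs of
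Step~1 are independent of the networks of stage $k$. Later networks may depend on
these inputs in any way. The law $\mc L^0$ is conditional on the training randomness
as well as on $W^0$. Losses and errors are averaged over the training randomness
unless we say otherwise.
\end{rem}

\section{Convergence Analysis}\label{sec:theory}

Put $\delta=\|\pi\|+1/N$. We measure the error of stage $k$ by
\begin{equation}\label{err}
\mc E_k=\max_i\EE\big[|X^k_{t_i}-X_{t_i}|^2+|Y^k_{t_i}-Y_{t_i}|^2\big]
+\|\Theta^k-\Theta\|^2+\|F^k-F\|^2 .
\end{equation}

\subsection{Integral Probability Metrics}

For a countable class $\Phi$ of functions on $\RR^\theta$, let
$\DP(\nu,\nu')=\sup_{\psi\in\Phi}|\int\psi\ud(\nu-\nu')|$. The next assumption is in
force throughout.

\begin{assu}\label{as:m}
\begin{enumerate}[(a)]
\item Each $\psi\in\Phi$ is $L$-Lipschitz. If $\nu$ has a finite second moment and
$\bar\nu$ is the empirical measure of $N$ independent samples from $\nu$, then
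\[
\EE\,\DP^2(\nu,\bar\nu)\le\frac{L^2}N\int(1+|w|^2)\,\nu(\mathrm dw).
\]
\item $\EE|\xi|^2\le L$ and $|m(t,0,\delta_0)|\le L$. There is $L_m\in(0,L]$ such that,
for $t,t'<T$ and for $t=t'=T$,
\[
|m(t,x,\nu)-m(t',x',\nu')|\le L(|t-t'|^{1/2}+|x-x'|)+L_m\DP(\nu,\nu').
\]
\end{enumerate}
\end{assu}

Part (a) holds for the classes of \cite{IPM} that are used in \cite{HHL}; see
\cite[Theorem~3.3]{HHL}. It implies
\begin{equation}\label{lip}
\EE\,\DP^2(\mc L^0(U),\mc L^0(U'))\le L^2\,\EE|U-U'|^2 .
\end{equation}
If a component of $m$ depends only on the first marginal, we may replace $\Theta$ by
$(X,0,0)$ when estimating it.

\subsection{Decoupled Systems with General Noise}

\begin{assu}\label{as:dec}
The functions $b,\sigma,h,g$ are regular. The interaction splits as
$m=(m^{(1)},m^{(2)})$, where $m^{(1)}$ depends on the measure only through its first
marginal. The coefficients $b$ and $\sigma$ depend only on $(t,X_t,F^{(1)}_t)$.
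\end{assu}

We use the weighted estimate of \cite{EPQ}. If $\mathrm dD=-\Gamma\ud t+V\ud W$ with
square integrable terms and $A\ge2$, then It\^o's formula for $e^{At}|D_t|^2$ and the
inequality $2|D||\Gamma|\le\frac A2|D|^2+\frac2A|\Gamma|^2$ give
\begin{equation}\label{weight}
\EE\int_0^Te^{At}(|D_t|^2+|V_t|^2)\ud t
\le e^{AT}\EE|D_T|^2+\frac2A\,\EE\int_0^Te^{At}|\Gamma_t|^2\ud t .
\end{equation}
By \eqref{lip} and \eqref{weight}, the usual Picard argument applies first to $X$ and
then to $(Y,Z)$. Hence \eqref{mv} has a unique square integrable solution, with
$\sup_t\EE|X_t|^2+\|\Theta\|^2\le C$ and $\EE|X_t-X_s|^2\le C|t-s|$.

\begin{thm}\label{thm:dec}
Let Assumptions~\ref{as:m} and~\ref{as:dec} hold, and let $\lambda=1$. Suppose that
every $\hat m^k_{t_i}$ is $M$-Lipschitz in $x$ and that $|\hat m^0_{t_i}(0)|\le M$. For
every $\rho\in(0,1)$ there is $C=C(L,M,T,\rho)$ such that, if $\|\pi\|\le1/C$, then for
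all $k\geq0$,
\begin{equation}\label{main}
\mc E_k\le C\,\mc S_k,\qquad \mc B_k+\mc R_k\le C(\mc E_k+\mc E_{k+1}+\delta).
\end{equation}
\end{thm}

\begin{proof}
Let $x_k(t)$, $y_k(t)$, $f_k(t)$ and $r_k(t)$ be the second moments of $X^k_t-X_t$,
$\Theta^k_t-\Theta_t$, $F^k_t-F_t$ and $R^k_t$. Put $w(t)=1+\EE|\Theta_t|^2$, so that
$I(w)\le C$. We have
\begin{equation}\label{split}
\begin{aligned}
F^{k+1}_t-F_t={}&\big[\hat m^{k+1}_t(X^{k+1}_t)-\hat m^{k+1}_t(X^k_t)\big]+R^k_t\\
&+\big[m(\pi(t),X^k_t,\nu^k_t)-m(\pi(t),X^k_t,\mc L^0(\Theta^k_t))\big]\\
&+\big[m(\pi(t),X^k_t,\mc L^0(\Theta^k_t))-m(t,X_t,\mc L^0(\Theta_t))\big].
\end{aligned}
\end{equation}
The second moments of the three brackets are at most $C(x_{k+1}+x_k)$, $C(w+y_k)/N$
and $C(\|\pi\|+y_k)$. For the middle one, apply Assumption~\ref{as:m}(a) conditionally
on $W^0$ and on the networks of stage $k$. Therefore
\begin{equation}\label{fk}
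f_{k+1}\le C(x_{k+1}+y_k+r_k+\delta w).
\end{equation}
For the first block of components at any time, and for all components at time $T$,
only the first marginal matters. There the right side of \eqref{fk} can be replaced by
\begin{equation}\label{fk1}
C(x_{k+1}+x_k+r_k+\delta).
\end{equation}
At stage $0$, linear growth gives $x_0\le C$ and $f_0\le Cw$.

Subtract the forward equations up to time $\pi(t)$. It\^o's isometry and \eqref{fk1}
give
\[
x_{k+1}(t)\le C(\delta+\mc R_k)+C\int_0^t(x_{k+1}+x_k)\ud s .
\]
Gronwall's lemma removes $x_{k+1}$ from the integral. Hence
$\bar x_k=\sup_te^{-At}x_k(t)$ satisfies
\begin{equation}\label{xrec}
\bar x_{k+1}\le\frac CA\,\bar x_k+C(\delta+\mc R_k).
\end{equation}

Next let $D=\tilde Y^k-Y$ and $V=Z^k-Z$, and let $\Gamma$ be the difference of the two
drivers. Then
\begin{gather*}
\EE|\Gamma_t|^2\le C(\|\pi\|+y_k+f_k),\qquad
\EE|D_T|^2\le C(\mc B_k+x_k(T)+f_k(T)),\\
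\EE|\tilde Y^k_t-Y^k_t|^2\le C\|\pi\|(w+y_k+f_k).
\end{gather*}
Put $\bar y_k=\int_0^Te^{At}y_k\ud t$ and define $\bar f_k$ in the same way. If
$\|\pi\|\le1/A$, then \eqref{weight} gives
\[
\bar y_k\le C_A\big(\bar x_k+\|\pi\|+\mc B_k+f_k(T)\big)+\frac CA(\bar y_k+\bar f_k).
\]
For large $A$ we can absorb $\bar y_k$. Using \eqref{fk} and \eqref{fk1}, we obtain
$\bar y_0\le C_A(1+\mc B_0)$ and
\begin{equation}\label{yrec}
\bar y_{k+1}\le\frac CA\,\bar y_k+C_A(\bar x_{k+1}+\bar x_k+\mc B_{k+1}+\mc R_k+\delta).
\end{equation}
Fix $A$ so that $C/A\le\rho/2$ in \eqref{xrec} and \eqref{yrec}. Since
$\rho\mc S_k\le\mc S_{k+1}$, induction gives first $\bar x_k\le C\mc S_k$ and then
$\bar y_k\le C\mc S_k$. Now \eqref{fk} and \eqref{fk1} yield $I(f_k)\le C\mc S_k$, and
\[
\sup_t\EE|D_t|^2\le C\,\EE\Big[|D_T|^2+\int_0^T|\Gamma_t|^2\ud t\Big]\le C\mc S_k .
\]
This proves the first inequality. For the second, $Y_T=g(X_T,F_T)$ gives
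$\mc B_k\le C\mc E_k$, and solving \eqref{split} for $R^k_t$ gives the bound on
$\mc R_k$.
\end{proof}

The setting of \cite{HHL} is the case $q_0=0$, with $m=(m_1,m_2)$ for $t<T$ and
$m=(0,m_3)$ at $T$. There $\EE|Y_t-Y_s|^2\le C|t-s|$; see the proof of
\cite[Lemma~3.6]{HHL}. So in that setting the maximum over the grid in \eqref{err} may
be replaced by the supremum over $[0,T]$.

\subsection{Coupled Systems and Measurable Networks}

\begin{assu}\label{as:cpl}
\begin{enumerate}[(a)]
\item $\sigma=\sigma(t,x)$ and $b=b_0(t,x)+\sigma(t,x)\phi(t,x,y,z,a)$. The functions
$b_0,\sigma,\phi,g$ are regular, $|\phi|\le L$, and the last $q_0$ components of $\phi$
vanish.
\item The function $\tilde h=h+z\phi$ satisfies
\begin{multline*}
|\tilde h(t,x,y,z,a)-\tilde h(t',x',y',z',a')|\le L|z-z'|\\
+L(1+|z|)\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|a-a'|\big).
\end{multline*}
\item $|\tilde h(t,x,0,0,a)|+|g(x,a)|\le L(1+|a|)$, $|m|\le M$, and $|\psi|\le L$ for all
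$\psi\in\Phi$.
\end{enumerate}
\end{assu}

After enlarging $L$, part (b) holds if $h$ is regular and $\phi$ does not depend on
$z$. It also holds for the Hamiltonians of Section~\ref{sec:mfg}, where $\phi$ does
depend on $z$. The matrix $\sigma$ may be degenerate, as in kinetic models.

We work in the weak formulation, as in \cite{CL}. Under $\PP$, let $B=(B^1,B^0)$ be a
Brownian motion independent of $\xi$. We use the augmented filtration $(\mc F_t)$ of
$(\xi,B)$. Let
\[
\mathrm dX_t=b_0(t,X_t)\ud t+\sigma(t,X_t)\ud B_t,\qquad X_0=\xi,
\]
and let $X^\pi$ be the piecewise constant Euler scheme for this equation.

A \emph{drift} is a progressive process $\alpha$ in $\RR^q$ with $|\alpha|\le L$ whose
last $q_0$ components vanish. Let $\PP^\alpha$ be the Girsanov measure under which
$W^\alpha=B-\int_0^\cdot\alpha\ud t$ is a Brownian motion. We write $\EE^\alpha$,
$\|\cdot\|_\alpha$ and $\mc L^\alpha$ for the expectation, the norm, and the conditional
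law given $B^0$ under $\PP^\alpha$. Conditionally on $B^0$, the density process is
still a martingale starting at $1$. Thus $B^0$ has the same law under every
$\PP^\alpha$, and if $U$ is $\mc F_t$-measurable, then $\mc L^\alpha(U)$ depends only on
$(B^0_s)_{s\le t}$. The standard Euler estimate under $\PP^\alpha$ reads
\begin{equation}\label{euler}
\sup_t\EE^\alpha|X_t|^2\le C,\qquad\sup_t\EE^\alpha|X_t-X^\pi_t|^2\le C\|\pi\|.
\end{equation}
The relative entropy of $\PP^\alpha$ with respect to $\PP^\beta$ is
\[
H(\alpha|\beta)=\frac12\,\EE^\alpha\int_0^T|\alpha_t-\beta_t|^2\ud t .
\]
The following lemma takes the place of \cite[Lemma~3.8]{HHL}.

\begin{lem}\label{lem:shift}
Let $\alpha$ and $\beta$ be drifts.
\begin{enumerate}[(a)]
\item If $0\le U\le K$ and $\eta>0$, then
$\EE^\alpha U\le e^{K/\eta}\,\EE^\beta U+\eta H(\alpha|\beta)$.
\item $H(\alpha|\beta)\le CH(\beta|\alpha)$.
\item For $\RR^\theta$-valued $U$ and $U'$,
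$\EE\,\DP^2(\mc L^\alpha(U),\mc L^\beta(U'))\le2L^2\EE^\alpha|U-U'|^2+4L^2H(\alpha|\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
The Donsker-Varadhan inequality \cite[Lemma~1.4.3]{DE} states that
$\EE^\alpha U\le\eta H(\alpha|\beta)+\eta\log\EE^\beta e^{U/\eta}$. Part (a) follows from
$\log s\le s-1$ and $e^{U/\eta}-1\le e^{K/\eta}U/\eta$. For (b), take
$U=\frac12\int_0^T|\alpha-\beta|^2\ud t\le2L^2T$ and $\eta=\frac12$.

Let $\tau(\alpha,\beta)$ be the $L^1$ distance between $\PP^\alpha(\cdot\,|B^0)$ and
$\PP^\beta(\cdot\,|B^0)$. Pinsker's inequality and the chain rule for entropy give
\begin{equation}\label{pinsker}
\EE\,\tau(\alpha,\beta)^2\le2H(\alpha|\beta).
\end{equation}
The distance in (c) is at most $L\,\EE^\alpha[\,|U-U'|\mid B^0]+L\tau(\alpha,\beta)$,
which proves (c).
\end{proof}

We need two classical estimates. First, suppose that
$\mathrm dD=-\Gamma\ud t+V\ud B$ and
$\EE^\alpha[\sup|D|^2+\int_0^T|V|^2\ud t]<\infty$. If $|\Gamma|\le L(|D|+|V|)+U$ with
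$U\geq 0$, then
\begin{equation}\label{std}
\EE^\alpha\Big[\sup_{s\geq t}|D_s|^2+\int_t^T|V_s|^2\ud s\,\Big|\,\mc F_t\Big]
\le C\,\EE^\alpha\Big[|D_T|^2+\Big(\int_t^TU_s\ud s\Big)^2\,\Big|\,\mc F_t\Big].
\end{equation}
This is \cite[Lemma~3.1 and Proposition~3.2]{BDHPS}, applied on $[t,T]$ with the driver
$\Gamma-V\alpha$, after multiplying by indicators of events in $\mc F_t$.

Second, suppose that $\zeta\ge0$ satisfies
\begin{equation}\label{bmo}
\EE^\alpha\Big[\int_S^T\zeta_t^2\ud t\,\Big|\,\mc F_S\Big]\le K
\quad\text{for all stopping times }S\leq T.
\end{equation}
Fefferman's inequality \cite[Theorem~2.5]{Kaz} gives
$\EE^\alpha\int\zeta U\ud t\le\sqrt{2K}\,\EE^\alpha(\int U^2\ud t)^{1/2}$ for progressive
$U\ge0$. Apply it to $2U_t\int_0^t\zeta U\ud s$, stopped when the integral reaches a
fixed level. The Cauchy-Schwarz inequality and monotone convergence then give
\begin{equation}\label{feff}
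\EE^\alpha\Big(\int_0^T\zeta_tU_t\ud t\Big)^2\le8K\,\EE^\alpha\int_0^TU_t^2\ud t .
\end{equation}

\begin{lem}\label{lem:back}
Let $\mathrm dD=-\Gamma\ud t+V\ud B$, with $(D,V)$ integrable as above. Suppose that
$|\Gamma|\le L|V|+\zeta(|D|+U)$, where $U\geq0$ and $\zeta$ satisfies \eqref{bmo}. Then,
for all $t$,
\[
\EE^\alpha\Big[\sup_{s\ge t}|D_s|^2+\int_t^T|V_s|^2\ud s\Big]
\le C_K\,\EE^\alpha\Big[|D_T|^2+\int_t^TU_s^2\ud s\Big].
\]
\end{lem}

\begin{proof}
By \eqref{std} and \eqref{feff}, the left side is at most
$C_K\EE^\alpha[|D_T|^2+\int_t^T(|D|^2+U^2)\ud s]$. Apply Gronwall's lemma.
\end{proof}

A \emph{field} is a bounded progressive process in $\RR^l$. Let $\mc M$ be the set of
fields with $|F|\le M$. We identify fields with $\|F-G\|=0$. Given $F$, consider
\begin{equation}\label{frozen}
Y^F_t=g(X_T,F_T)+\int_t^T\tilde h(s,\Theta^F_s,F_s)\ud s-\int_t^TZ^F_s\ud B_s,
\qquad\Theta^F=(X,Y^F,Z^F),
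\end{equation}
and define
\[
\alpha^F_t=\phi(t,\Theta^F_t,F_t),\qquad
(\mc TF)_t=m\big(t,X_t,\mc L^{\alpha^F}(\Theta^F_t)\big),\qquad
\mc T_\lambda=(1-\lambda)\mathrm{Id}+\lambda\mc T .
\]
The map $\mc T_\lambda:\mc M\to\mc M$ is one stage of the algorithm performed without
error. If $\mc TF=F$, then $\Theta^F$ solves \eqref{mv} under $\PP^{\alpha^F}$ with
$W=W^{\alpha^F}$.

\begin{lem}\label{lem:frozen}
For $F\in\mc M$, equation \eqref{frozen} has a unique square integrable solution. It
satisfies $|Y^F|\le C$, and $\zeta=L(1+|Z^F|)$ satisfies \eqref{bmo} with $K=C$ for every
drift. For $F,G\in\mc M$ and every drift $\gamma$,
\begin{gather}
\EE^\gamma\sup_t|Y^F_t-Y^G_t|^2+\|\Theta^F-\Theta^G\|^2_\gamma\le C\|F-G\|_\gamma^2,
\label{fr1}\\
H(\alpha^F|\alpha^G)\le C\|F-G\|^2_{\alpha^F},\qquad
\|\mc TF-\mc TG\|^2_\gamma\le C_1L_m^2\|F-G\|^2_{\alpha^F},\label{fr2}
\end{gather}
where $C_1=C_1(L,M,T)$.
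\end{lem}

\begin{proof}
The terminal value is bounded and $|\tilde h|\le C+L(|y|+|z|)$. So \eqref{std} under
$\PP$ gives $|Y|\le C$ for any solution. It\^o's formula for $|Y|^2$ under
$\PP^\alpha$, with localization, then gives \eqref{bmo}. Lemma~\ref{lem:back} with
$U=|F-G|$ proves \eqref{fr1} and uniqueness.

For existence, let $\Pi$ be the projection onto a centered ball in $\RR^p$. Map a
square integrable process $y$ to the solution $Y$ of the Lipschitz BSDE with driver
$z\mapsto\tilde h(t,X_t,\Pi y_t,z,F_t)$. The bound \eqref{bmo} holds uniformly in $y$.
Hence Lemma~\ref{lem:back} gives
$\EE|Y_t-Y'_t|^2\le C_\Pi\int_t^T\EE|y_s-y'_s|^2\ud s$, and some iterate of the map is a
contraction. The growth bound above does not depend on $\Pi$, so neither does the
bound on the fixed point. For a large ball, the fixed point solves \eqref{frozen}.

The first bound in \eqref{fr2} follows from \eqref{fr1} with $\gamma=\alpha^F$, because
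$\phi$ is Lipschitz. Finally,
$|(\mc TF-\mc TG)_t|\le L_m\DP(\mc L^{\alpha^F}(\Theta^F_t),\mc L^{\alpha^G}(\Theta^G_t))$.
The right side is a function of $B^0$, so its second moment does not depend on
$\gamma$. Lemma~\ref{lem:shift}(c) gives the second bound.
\end{proof}

We now place all stages of the algorithm on this one space. \emph{Fix the training
randomness}, so that losses and errors are conditional on it. We average again in the
proof of Theorem~\ref{thm:main}. Assume that $|\hat m^k|\le M$, and set
\begin{gather*}
X^k=X^\pi,\qquad F^k_t=\hat m^k_t(X^\pi_t),\qquad Z^k_t=v^k_t(X^\pi_t),\qquad Y^k_0=u^k(\xi),\\
Y^k_{t_{i+1}}=Y^k_{t_i}-\tilde h(t_i,\Theta^k_{t_i},F^k_{t_i})\Delta t_i+Z^k_{t_i}\Delta B_{t_i},
\qquad\alpha^k_t=\phi(\pi(t),\Theta^k_t,F^k_t).
\end{gather*}
Under $\PP^{\alpha^k}$ these processes solve \eqref{scheme} with $W=W^{\alpha^k}$. We
write $\EE^k$ and $\|\cdot\|_k$ for this measure. All stages now share the same forward
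path, and $\hat m^{k+1}_t(X^k_t)=F^{k+1}_t$. The distribution shift has become a change
of measure. Define
\[
\mc N_k=\EE\,I\big(\DP^2(\nu^k,\mc L^{\alpha^k}(\Theta^k))\big),\qquad
\varepsilon_k=\|\pi\|+\mc B_k+\mc R_k+\mc N_k .
\]

\begin{lem}\label{lem:stage}
Write $\bar\Theta=\Theta^{F^k}$. If $\|\pi\|\le1/C$, then
\begin{gather}
\max_i\EE^k|Y^k_{t_i}-\bar Y_{t_i}|^2+\|\Theta^k-\bar\Theta\|_k^2+H(\alpha^k|\alpha^{F^k})
\le C(\mc B_k+\|\pi\|),\label{st1}\\
\mc B_k\le C\big(\|\pi\|+\EE^k|Y^k_0-\bar Y_0|^2+\|Z^k-\bar Z\|_k^2\big),\label{st2}\\
\|F^{k+1}-\mc T_\lambda F^k\|_k^2\le C\varepsilon_k .\label{st3}
\end{gather}
After averaging over the training randomness, $\mc N_k\le C(1+\mc B_k)/N$.
\end{lem}

\begin{proof}
Let $D=\tilde Y^k-\bar Y$, $V=Z^k-\bar Z$ and
$\Sigma=\EE^k[\sup|D|^2+\int_0^T|V|^2\ud t]$, which is finite.
Lemma~\ref{lem:back} applies with
\[
\zeta=L(1+|\bar Z|),\qquad U=\|\pi\|^{1/2}+|X-X^\pi|+|\tilde Y^k-Y^k| .
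\]
We have $\EE^k|\tilde Y^k_t-Y^k_t|^2\le C\|\pi\|\,\EE^k[1+|Y^k_t|^2+|Z^k_t|^2]$ and
$|Y^k_t|\le|D_{\pi(t)}|+C$. Together with \eqref{euler}, this gives
\[
\EE^k\int_0^TU_t^2\ud t\le C\|\pi\|(1+\Sigma).
\]
Moreover, $D_T$ differs from $Y^k_T-g(X^\pi_T,F^k_T)$ by at most $L|X_T-X^\pi_T|$. Thus
$\Sigma\le C\mc B_k+C\|\pi\|(1+\Sigma)$, and for a fine mesh
$\Sigma\le C(\mc B_k+\|\pi\|)$. This bounds the first two terms in \eqref{st1}. The
third follows from the regularity of $\phi$.

Reading the equation for $D$ forward in time, we get from \eqref{feff}, Doob's
inequality and Gronwall's lemma that
$\Sigma\le C(\EE^k|D_0|^2+\|V\|_k^2)+C\|\pi\|(1+\Sigma)$. This gives \eqref{st2}.

For \eqref{st3}, write
\[
(F^{k+1}-\mc T_\lambda F^k)_t=R^k_t+\lambda\big[m(\pi(t),X^\pi_t,\nu^k_t)
-m\big(t,X_t,\mc L^{\alpha^{F^k}}(\bar\Theta_t)\big)\big].
\]
Insert $\mc L^{\alpha^k}(\Theta^k_t)$ between the two measures, and use \eqref{euler},
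Lemma~\ref{lem:shift}(c) and \eqref{st1}. The last assertion follows from
Assumption~\ref{as:m}(a), since $\|\Theta^k\|^2_k\le C(1+\mc B_k)$ by \eqref{st1}.
\end{proof}

The remaining hypothesis concerns only the exact iteration.

\begin{assu}[Stability]\label{as:S}
The map $\mc T$ has a fixed point $F^*\in\mc M$, and there are $C_0\ge1$ and
$\rho_0\in(0,1)$ such that
\[
\|\mc T_\lambda^nF-F^*\|_*^2\le C_0\rho_0^n\|F-F^*\|_*^2
\qquad\text{for all }F\in\mc M,\ n\ge0 .
\]
Here $\alpha^*=\alpha^{F^*}$, and $\|\cdot\|_*$ and $\EE^*$ refer to $\PP^{\alpha^*}$.
\end{assu}

Put $\Theta^*=\Theta^{F^*}$. In the next theorem, $\mc E_k$ is \eqref{err} with
$(\Theta,F)=(\Theta^*,F^*)$ and with expectation $\EE^k$. That is, the exact solution is
evaluated along the path that the scheme simulates.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:m}, \ref{as:cpl} and~\ref{as:S} hold. Let the networks be Borel
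functions with $|\hat m^k|\le M$. For every $\rho\in(\rho_0,1)$ there is
$C=C(L,M,T,C_0,\rho_0,\rho)$ such that, if $\|\pi\|\le1/C$, then for all $k\geq0$,
\[
\mc E_k+H(\alpha^k|\alpha^*)\le C\,\mc S_k,\qquad
\mc B_k+\mc R_k\le C(\mc E_k+\mc E_{k+1}+\delta).
\]
All quantities are averaged over the training randomness.

Suppose in addition that $\sigma$ has operator norm at most $L$, and that
$Y^*_t=u_t(X_t)$ and $Z^*_t=v_t(X_t)$, where $u,v$ are $B^0$-progressive and
$L$-Lipschitz in $x$. Then $\mc E_k\le C\mc S_k$ also holds when the scheme is compared
with the corresponding strong solution of \eqref{mv} driven by the same $(\xi,W)$.
\end{thm}

\begin{proof}
Fix the training randomness and put $e_k=\|F^k-F^*\|_*^2$.

\emph{Step 1: transfer to $\PP^{\alpha^*}$.} Let $Q$ be a difference of two elements of
$\mc M$, so that $I(|Q|^2)\le4M^2(T+1)$. By \eqref{fr2} and Lemma~\ref{lem:shift}(b), both
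$H(\alpha^*|\alpha^F)$ and $H(\alpha^F|\alpha^*)$ are at most $C\|F-F^*\|_*^2$.
Lemma~\ref{lem:shift}(a) then gives, for every $\eta>0$ and $F\in\mc M$,
\begin{equation}\label{sh1}
\|Q\|_*^2\le C_\eta\|Q\|^2_{\alpha^F}+\eta\|F-F^*\|_*^2 .
\end{equation}
In the same way, \eqref{st1} gives
\begin{equation}\label{sh2}
\|Q\|^2_{\alpha^{F^k}}\le C(\|Q\|_k^2+\mc B_k+\|\pi\|).
\end{equation}
Each inequality remains true when its two norms of $Q$ are exchanged. Combining them
with \eqref{st3} and \eqref{fr2}, we obtain, for every $\eta>0$,
\begin{align}
\|F^{k+1}-\mc T_\lambda F^k\|_*^2&\le C_\eta\varepsilon_k+\eta e_k,\label{defect}\\
\|\mc T_\lambda F-\mc T_\lambda G\|_*^2&\le C_\eta\|F-G\|_*^2+\eta\|F-F^*\|_*^2,
\qquad F,G\in\mc M.\label{cont}
\end{align}

\emph{Step 2: comparison with the exact iteration.} Let
$\Delta_r=\|F^{k+r}-\mc T_\lambda^rF^k\|_*^2$. By stability,
\begin{equation}\label{ekr}
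e_{k+r}\le2\Delta_r+2C_0\rho_0^re_k .
\end{equation}
We claim that for every $r\ge0$ and $\eta>0$, uniformly in $k$,
\begin{equation}\label{claim}
\Delta_r\le\eta e_k+C_{r,\eta}\sum_{j=k}^{k+r-1}\varepsilon_j .
\end{equation}
This holds for $r=0$, since $\Delta_0=0$. Assume that it holds for some $r$ and all
$\eta$. Apply \eqref{defect} at stage $k+r$, and \eqref{cont} with
$F=\mc T^r_\lambda F^k$ and $G=F^{k+r}$, both with a parameter $\eta'$. Then use
\eqref{ekr}:
\begin{align*}
\Delta_{r+1}&\le2\big(C_{\eta'}\varepsilon_{k+r}+\eta'e_{k+r}\big)
+2\big(C_{\eta'}\Delta_r+\eta'C_0e_k\big)\\
&\le2C_{\eta'}\varepsilon_{k+r}+(2C_{\eta'}+4\eta')\Delta_r+6\eta'C_0e_k .
\end{align*}
Given $\eta$, choose $\eta'=\eta/(12C_0)$. Bound $\Delta_r$ by the induction hypothesis
with parameter $\eta/(4C_{\eta'}+8\eta')$. This proves \eqref{claim} for $r+1$.

\emph{Step 3: the upper bound.} Choose $n$ with $4C_0\rho_0^n\le\rho^n$, and take
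$\eta=\rho^n/4$. By \eqref{ekr} and \eqref{claim},
\[
e_{k+n}\le\rho^ne_k+C\sum_{j=k}^{k+n-1}\varepsilon_j,
\qquad e_r\le C\Big(1+\sum_{j<r}\varepsilon_j\Big)\quad\text{for }r<n.
\]
Iteration gives $e_k\le C(\rho^k+\sum_{j<k}\rho^{k-j}\varepsilon_j)$. The exchanged forms
of \eqref{sh1} and \eqref{sh2} give $\|F^k-F^*\|_k^2\le C(e_k+\mc B_k+\|\pi\|)$. By
\eqref{euler}, \eqref{st1}, and \eqref{fr1} with $\gamma=\alpha^k$, the same bound holds
for $\mc E_k$. Since $\phi$ is regular,
\begin{equation}\label{HE}
H(\alpha^k|\alpha^*)\le C(\mc E_k+\|\pi\|).
\end{equation}
All these bounds are linear, with deterministic constants. We average them over the
training randomness and use the last assertion of Lemma~\ref{lem:stage}. The first
inequality of the theorem follows.

\emph{Step 4: the converse.} As before, $\mc B_k\le C\mc E_k$. Also,
\[
R^k_t=(F^{k+1}_t-F^*_t)-(1-\lambda)(F^k_t-F^*_t)
-\lambda\big(m(\pi(t),X^\pi_t,\nu^k_t)-F^*_t\big).
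\]
Use Lemma~\ref{lem:shift}(a),(b) to pass from $\alpha^k$ to $\alpha^*$ and then to
$\alpha^{k+1}$. With \eqref{HE}, this gives
$\|F^{k+1}-F^*\|_k^2\le C(\mc E_k+\mc E_{k+1}+\|\pi\|)$. The second term has squared
norm at most $\mc E_k$. By Lemma~\ref{lem:shift}(c) and \eqref{HE}, the third has
squared norm at most $C(\|\pi\|+\mc N_k+\mc E_k)$. Averaging proves the second
inequality.

\emph{Step 5: the strong error.} Let $\nu^*_t=\mc L^{\alpha^*}(\Theta^*_t)$. Under the
additional hypotheses, $b^*_t(x)=b(t,x,u_t(x),v_t(x),m(t,x,\nu^*_t))$ is $C$-Lipschitz in
$x$. Let $X'$ solve
\[
\mathrm dX'_t=b^*_t(X'_t)\ud t+\sigma(t,X'_t)\ud W^{\alpha^k}_t,\qquad X'_0=\xi.
\]
The law of $(X',W^{\alpha^k})$ under $\PP^{\alpha^k}$ equals that of $(X,W^{\alpha^*})$
under $\PP^{\alpha^*}$. Hence $(X',u(X'),v(X'))$ is a strong solution of \eqref{mv}. The
process $X$ solves the same SDE as $X'$ with the extra drift
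$\sigma(t,X_t)(\alpha^k_t-\alpha^*_t)$. So
$\EE^k\sup|X-X'|^2\le CH(\alpha^k|\alpha^*)$, and the Lipschitz continuity of $u$, $v$ and
$m$ completes the proof.
\end{proof}

The constraint $|\hat m^k|\le M$ is easy to impose. The regression target lies in the
ball of radius $M$, so projecting the output of a network onto this ball can only
decrease $\mc R_k$. The target itself is admissible and has zero loss. By \eqref{st2},
$\mc B_k$ is small whenever $u^k$ and $v^k$ approximate the solution of the frozen
equation. Finally, the rate $\rho$ can be taken arbitrarily close to the rate $\rho_0$
of the exact iteration.

\section{Applications and Examples}\label{sec:ex}

Let $\|F\|_{\rm all}=\sup_\gamma\|F\|_\gamma$, where $\gamma$ ranges over all drifts. The
set $\mc M$ is complete for this norm, by Fatou's lemma along an almost everywhere
convergent subsequence. By \eqref{fr2}, $\mc T$ is Lipschitz for this norm. These facts
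hold for fields with any fixed bound in place of $M$.

\subsection{Weak Interactions and Decoupled Systems}

\begin{prop}
Let Assumptions~\ref{as:m} and~\ref{as:cpl} hold, and let $\lambda=1$.
\begin{enumerate}[(a)]
\item If $C_1L_m^2<1$, then Assumption~\ref{as:S} holds with $C_0=1$ and
$\rho_0=C_1L_m^2$.
\item If Assumption~\ref{as:dec} holds and $\phi$ depends only on
$(t,X_t,F^{(1)}_t)$, then Assumption~\ref{as:S} holds for every $\rho_0\in(0,1)$, with
$C_0=C_0(L,M,T,\rho_0)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The map $\mc T$ is a contraction for $\|\cdot\|_{\rm all}$, so it has a fixed point
$F^*$. Apply \eqref{fr2} with $F=F^*$ and $\gamma=\alpha^*$.

(b) Let $\nu_t(W^0)$ be the conditional law of the strong solution of \eqref{mv}, and
put $F^*_t=m(t,X_t,\nu_t(B^0))$. Under $\PP^{\alpha^*}$, the process $\Theta^*$ solves the
Lipschitz decoupled FBSDE with the frozen flow $\nu$. By pathwise uniqueness its
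conditional law is $\nu$, so $\mc TF^*=F^*$.

Given $F\in\mc M$, let $F_n=\mc T^nF$, $\Theta_n=\Theta^{F_n}$, $\alpha_n=\alpha^{F_n}$ and
$e=\|F-F^*\|_*^2$. Put $H_n(t)=\frac12\EE^*\int_0^t|\alpha_n-\alpha^*|^2\ud s$. The
conditional law of $X_s$ does not change if a drift is set to zero after time $s$. So
Lemma~\ref{lem:shift}(c) gives $H_{n+1}(t)\le C\int_0^tH_n(s)\ud s$, and
$H_n:=H_n(T)\le C^{n+1}e/n!$. The same lemma gives
\[
\EE^*|(F_{n+1}-F^*)_T|^2\le CH_n,\qquad
\EE^*|(F_{n+1}-F^*)_t|^2\le C\big(\EE^*|(\Theta_n-\Theta^*)_t|^2+H_n\big).
\]
Let $P_t=\int_0^tZ_n(\alpha_n-\alpha^*)\ud s$. By \eqref{feff},
$\EE^*\sup|P|^2\le CH_n$. The process $D=Y_n-Y^*+P$ satisfies
\[
\mathrm dD=-\big[h(t,\Theta_n,F_n)-h(t,\Theta^*,F^*)\big]\ud t+(Z_n-Z^*)\ud W^{\alpha^*}.
\]
Apply \eqref{weight} with $A$ large, and absorb the term in $\Theta_n-\Theta^*$. For
$a_n=\int_0^T\exp(At)\,\EE^*|(F_n-F^*)_t|^2\ud t$ and $H_{-1}=e$, we obtain
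\[
a_{n+1}\le\frac CAa_n+C_A(H_n+H_{n-1}).
\]
Choose $A$ with $C/A\le\rho_0/2$. Since $H_n\le C\rho_0^ne$, induction gives
$a_n\le C\rho_0^ne$.
\end{proof}

Part (a) places no smallness condition on the coupling between $X$ and $(Y,Z)$. Part
(b) shows that, for bounded data, the Lipschitz constraint on the networks is
unnecessary in the setting of \cite{HHL}.

\subsection{Monotone Mean-Field Games on Any Horizon}\label{sec:mfg}

Let $p=l=1$, and let $\mathbb K\subset\RR^{q-q_0}\times\{0\}$ be a nonempty closed convex
subset of the ball of radius $L$. Let $\ell(t,x,c)$ be bounded by $L$ and
$\kappa$-strongly convex in $c\in\mathbb K$, with $\ell$ and $\nabla_c\ell$ regular. A
player who faces the field $F$ chooses a $\mathbb K$-valued drift to minimize
\[
J(F,\alpha)=\EE^\alpha\Big[\int_0^T\ell(t,X_t,\alpha_t)\ud t+I(F)\Big].
\]
The equilibrium system is \eqref{mv} with
\[
\phi(t,x,z)=\operatorname*{arg\,min}_{c\in\mathbb K}\{\ell(t,x,c)+zc\},\qquad
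h=\ell(t,x,\phi)+a,\qquad g=a.
\]
Here $\tilde h=\min_c\{\ell+zc\}+a$. We assume that $b_0,\sigma$ are regular, that
$|m|\le M$, and that the functions in $\Phi$ are bounded by $L$. Then
Assumption~\ref{as:cpl} holds after enlarging $L$. We also assume that $m$ depends only
on the first marginal and is monotone in the sense of Lasry and Lions:
\[
\int\big(m(t,x,\mu)-m(t,x,\mu')\big)(\mu-\mu')(\mathrm dx)\ge0,\qquad t\in[0,T].
\]

Geometric convergence of exact relaxed iterations in monotone games is known in several
settings \cite{LP,YCLZ,IAA}. We need it in the form of Assumption~\ref{as:S}. The
one-step inequality below adapts the argument for regularized mirror descent in
\cite{Sok}.

\begin{prop}\label{prop:mfg}
Let $\Lambda=(T+1)LL_m$ and $0<\lambda\le\kappa^2/(\kappa^2+\Lambda^2)$. Then
Assumption~\ref{as:S} holds with $\rho_0=1-\lambda$ and $C_0=C_0(L,M,T,\kappa,\lambda)$.
Consequently, Theorem~\ref{thm:main} applies for every horizon and every strength of
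interaction.
\end{prop}

\begin{proof}
Take the $\PP^\alpha$-expectation in \eqref{frozen}. For a $\mathbb K$-valued drift
$\alpha$, this gives
\[
J(F,\alpha)-\EE Y^F_0=\EE^\alpha\int_0^T\big[\ell(t,X,\alpha)+Z^F\alpha
-\ell(t,X,\alpha^F)-Z^F\alpha^F\big]\ud t .
\]
Call this quantity $\mc G(F,\alpha)$. By strong convexity,
\begin{equation}\label{gap}
\mc G(F,\alpha)=J(F,\alpha)-J(F,\alpha^F)\ge\kappa H(\alpha|\alpha^F).
\end{equation}
Write $m^\alpha_t=m(t,X_t,\mc L^\alpha(X_t))$, so that $\mc TF=m^{\alpha^F}$. Put
$\langle F;\alpha,\beta\rangle=\EE^\alpha I(F)-\EE^\beta I(F)$. We have
$|m^\alpha-m^\beta|\le LL_m\tau(\alpha,\beta)$. Conditioning on $B^0$, and using
monotonicity and \eqref{pinsker}, we get
\begin{equation}\label{mono}
\begin{gathered}
\langle m^\alpha-m^\beta;\alpha,\beta\rangle\ge0,\qquad
\|m^\alpha-m^\beta\|_{\rm all}^2\le CH(\alpha|\beta),\\
|\langle m^\alpha-m^\beta;\gamma,\gamma'\rangle|
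\le2\Lambda\sqrt{H(\alpha|\beta)H(\gamma|\gamma')}.
\end{gathered}
\end{equation}

\emph{Existence.} We use the method of continuation. Suppose that $s\in[0,1)$ and that
$F=G+s\mc TF$ is solvable for every field $G$; this is true for $s=0$. Let
$0<s'\le\min\{1-s,\kappa/(4\Lambda)\}$. Set $F_0=G$ and solve successively
\[
F_{j+1}=G+s'\mc TF_j+s\mc TF_{j+1}.
\]
Put $\alpha_j=\alpha^{F_j}$ and $H_j=H(\alpha_j|\alpha_{j-1})$. For $j\ge1$, \eqref{gap} and
\eqref{mono} give
\[
\kappa H_{j+1}\le\mc G(F_j,\alpha_{j+1})+\mc G(F_{j+1},\alpha_j)
=\langle F_{j+1}-F_j;\alpha_j,\alpha_{j+1}\rangle\le2s'\Lambda\sqrt{H_jH_{j+1}} .
\]
Thus $H_{j+1}\le H_j/4$. By \eqref{mono}, the uniformly bounded sequences $\mc TF_j$ and
$F_j$ converge in $\|\cdot\|_{\rm all}$. The limit of $F_j$ solves $F=G+(s+s')\mc TF$. We
reach $s=1$ in finitely many steps, and $G=0$ gives a fixed point $F^*\in\mc M$.

\emph{Stability.} Let $F\in\mc M$, $F'=\mc T_\lambda F$, $\alpha=\alpha^F$ and
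$\alpha'=\alpha^{F'}$. The cost $J$ is affine in the field, and
$F'=(1-\lambda)F+\lambda F^*+\lambda(m^\alpha-m^{\alpha^*})$. Therefore
\[
\mc G(F',\alpha^*)=(1-\lambda)\big[\mc G(F,\alpha^*)-\mc G(F,\alpha')\big]
-\lambda\mc G(F^*,\alpha')+\lambda\langle m^\alpha-m^{\alpha^*};\alpha^*,\alpha'\rangle .
\]
Insert $m^{\alpha'}$ in the last term. By \eqref{mono}, that term is at most
\[
2\lambda\Lambda\sqrt{H(\alpha'|\alpha)H(\alpha'|\alpha^*)}
\le(1-\lambda)\kappa H(\alpha'|\alpha)+\lambda\kappa H(\alpha'|\alpha^*),
\]
because $\lambda\Lambda^2\le(1-\lambda)\kappa^2$. With \eqref{gap}, we conclude that
$\mc G(F',\alpha^*)\le(1-\lambda)\mc G(F,\alpha^*)$.

Since $\alpha^*$ minimizes $\ell+Z^*c$, the integral formula for $\mc G$ and \eqref{fr1}
give
\[
\mc G(F,\alpha^*)\le\EE^*\int_0^T(Z^F-Z^*)(\alpha^*-\alpha^F)\ud t\le C\|F-F^*\|_*^2 .
\]
Let $F_n=\mc T_\lambda^nF$. By \eqref{gap} and \eqref{mono},
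$\|\mc TF_n-F^*\|_*\le C(1-\lambda)^{n/2}\|F-F^*\|_*$. Insert this bound in
\[
F_n-F^*=(1-\lambda)^n(F-F^*)+\lambda\sum_{j<n}(1-\lambda)^{n-1-j}(\mc TF_j-F^*)
\]
and sum the geometric series. The result is
$\|F_n-F^*\|_*\le C(1-\lambda)^{n/2}\|F-F^*\|_*$.
\end{proof}

\subsection{Two Counterexamples}

\paragraph{The Lipschitz constraint and the range condition cannot both be dropped.}
Take $d=1$, $b=a$, $\sigma=h=g=m=0$, $\xi=0$ and $\lambda=1$. The solution is zero. On a
uniform grid with $N_T$ even, let $u^k=v^k=0$ and, for $k\le N_T$,
\[
\hat m^k_{t_i}(x)=\mathbf 1_{\{i\ge k\}}\big(1-|x-t_i+t_k|/\|\pi\|\big)_+ .
\]
These are ReLU networks bounded by $1$. We have $X^k_{t_i}=(t_i-t_k)_+$ and
$\hat m^{k+1}_{t_i}(X^k_{t_i})=0$, so all losses vanish. For $k=N_T/2$, the error
satisfies $\mc E_k\ge T^2/4$, whereas $\mc S_k\to0$ as $N_T,N\to\infty$.

\paragraph{Relaxation cannot be dropped in Proposition~\ref{prop:mfg}.}
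Take $X=B$ in dimension one, with no common noise, $\mathbb K=[-1,1]$ and
$\ell=c^2/2$. Let $m=0$ for $t<T$ and $m(T,x,\mu)=s\tanh(x)\int\tanh\ud\mu$, which is
monotone for $s>0$. Let $F_t=0$ for $t<T$ and $F_T=\tanh B_T$. The drift $\alpha^F$ is not
zero, since otherwise $Z^F=0$ and $F_T$ would be constant. From
$J(F,\alpha^F)\le J(F,0)=0$ we get $\EE^{\alpha^F}\tanh B_T<0$. Choose
$s=-1/\EE^{\alpha^F}\tanh B_T$. Then $\mc TF=-F$, and $\mc T(-F)=F$ by symmetry. So the
exact iteration with $\lambda=1$ cycles.

\section{Conclusion}\label{sec:end}

The distribution shift in the Deep MV-FBSDE algorithm causes no loss of exponent. For
decoupled systems, it is controlled by the Lipschitz bound on the networks, whatever the
noise. When the coupling acts through the range of the diffusion, it is controlled by
relative entropy, and the networks need no regularity.

As in \cite{HHL}, the estimates are a posteriori and involve population losses. They do
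not say that an optimizer will make these losses small. The constant in
Theorem~\ref{thm:main} can be very large, because Lemma~\ref{lem:shift}(a) is used
repeatedly. We have not treated diffusions that depend on $(Y,Z)$, or coupled systems
with unbounded data such as the Cucker-Smale game of \cite{HHL}.

\end{document}
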